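# Sharp Moment Identification of Non-Crossing Cornish–Fisher Quantile Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Cornish–Fisher (CF) quantile curves are usually described as functions of the moments. However, a non-Gaussian CF curve that never crosses shares all of its moments with many other distributions. We ask how much of the curve these moments determine. For every truncation order, we find the exact asymptotic ranges of the quantiles, the coverage and the CF coefficients in the near-Gaussian regime. All three are governed by one sharp cutoff frequency, which we express as a logarithmic integral. For the symmetric four-term curve with excess kurtosis $\kappa\to0$, each quantile ranges over an interval of length $\pi\sqrt{\kappa/6}$, although the CF correction is only of order $\kappa$. The kurtosis read from the CF coefficients ranges from 60.2% to 139.8% of $\kappa$. Unimodality removes this last ambiguity, but leaves even the sign of the correction undetermined for 90%, 95% and 97.5% intervals.

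## 1. Introduction

A prediction interval needs tail quantiles, while many forecasting models supply moments. The CF expansion connects the two through a polynomial in the Gaussian quantile. Yu, Zhu & Zhu (2026) recently brought this polynomial to conformal prediction. Their method, CQACP, fits it to estimated score quantiles under a monotonicity constraint, and they describe its coefficients as depending on the conditional moments of the score. Zhang & Zhu (2023) use the same link in reverse to estimate conditional skewness and kurtosis.

Monotonicity and the moment interpretation are in tension. A nonlinear polynomial that increases on the whole line has odd degree at least three, so its law has tails too heavy to be determined by moments. One might expect this to be harmless near the Gaussian, where the heavy tails carry exponentially little probability. *How much of a non-crossing CF curve is fixed by its complete moment sequence?*

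We show that the ambiguity is as large as the CF corrections themselves, and we compute it. Our contributions are as follows.

- We prove that the moments determine the characteristic function up to a cutoff frequency, and say asymptotically nothing about its value at any higher frequency. The cutoff defines a length $h$.
- We show that the quantiles at finitely many levels fill a cube of side $h$. This gives the exact range of coverage. Under unimodality they fill an explicit box of order $h^2$.
- We find the exact joint range of the CF coefficients, which is a convex set of order $h^2$.

## 2. Background and Related Work

### 2.1. Cornish–Fisher curves

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Let $z_p=\Phi^{-1}(p)$, and let $H_j$ be the probabilists' Hermite polynomials. An order-$K$ CF curve is $p\mapsto\sum_{j<K}\theta_jH_j(z_p)$ (Cornish & Fisher, 1938).

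CQACP obtains $\theta$ by least squares on a grid of levels. For a law $\nu$ with quantile function $Q_\nu$, least squares over all of $(0,1)$ gives
$$\theta_j(\nu)=\frac1{j!}\,\mathbb E\big[H_j(Z)\,Q_\nu(\Phi(Z))\big].$$
CQACP checks monotonicity on its grid. We impose it at all levels, so that the curve is a quantile function.

### 2.2. Moment indeterminacy

Berg (1988) showed that $Z^3$ is not determined by its moments, and Slud (1993) studied more general Gaussian polynomials. Krein's criterion and Stieltjes classes (Stoyanov, 2004) produce other laws with the same moments; see Lin (2017). Cristi, Russo & Zhang (2026) construct moment-equivalent laws whose quantiles differ by an arbitrary factor. These results do not give the full range for a prescribed law.

### 2.3. Bounds from moments

The Klebanov–Mkrtchyan inequality (see Lin, 2017) bounds the Lévy distance by $O(\epsilon^{1/4}\log(1/\epsilon))$ in the notation below, where the true order is $\epsilon$. The Chebyshev–Markov–Stieltjes inequalities control the distribution function at one point through a Christoffel function (Akhiezer, 1965; Lindsay & Basak, 2000). The closest sharp result we know is Totik's (2000) evaluation of Christoffel functions for varying weights, which concerns a number of moments proportional to $\epsilon^{-2}$. We treat all moments at once, joint ranges, unimodal laws and the coefficients.

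Several of our tools are classical. These are Krein's use of outer functions, polynomial envelopes of a weight (Koosis, 1988; Saff & Totik, 1997), and one-sided Bohr inequalities (Hörmander, 1954; Vaaler, 1985; Littmann, 2006). The main new step is a construction that places prescribed oscillations at prescribed locations while preserving every moment exactly.

## 3. Problem Setup

Fix an odd $d=K-1\ge3$ and consider non-decreasing polynomials
$$g(z)=z+\sum_{j=2}^d a_j(\epsilon)\,\epsilon^{j-1}H_j(z),\qquad a_j(\epsilon)\to a_j\ \text{ as }\epsilon\downarrow0,\qquad a_d>0.\tag{1}$$
This is the usual CF scaling, with $\epsilon=n^{-1/2}$ for a sum of $n$ terms.

Let $\mu$ be the law of $g(Z)$. Let $\mathcal M$ be the set of probability measures on $\mathbb R$ with the same moments of all orders as $\mu$. Let $\mathcal M^{\rm u}$ consist of its unimodal members, whose distribution functions are convex to the left of some point and concave to its right. Limits are taken as $\epsilon\downarrow0$, and sets converge in Hausdorff distance.

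For a time series, write the score as $e_t=m_t+s_t\xi_t$. Here $m_t$ and $s_t>0$ are functions of the history $\mathcal F_{t-1}$, and $\xi_t\sim\nu$ is independent of it. Every $\nu\in\mathcal M$ gives the same conditional moments. The interval $m_t+s_t[x_1,x_2]$ has conditional coverage $\nu([x_1,x_2])$.

## 4. The Moment Resolution of a CF Curve

### 4.1. Definition

Put $G(w)=w+\sum_{j=2}^da_jw^j$ and $V(y)=\frac12G^{-1}(y)^2$. Let $\mathcal U$ be the set of functions $c\log|R|$ that are at most $V$ on $\mathbb R$, where $c>0$ and $R$ is a complex polynomial. Define
$$W=\sup_{u\in\mathcal U}u,\qquad \Omega=\frac1\pi\int_{\mathbb R}\frac{W(y)}{y^2}\,dy,\qquad h=\frac{2\pi\epsilon}{\Omega}.\tag{2}$$
Appendix A.1 shows that $0<\Omega<\infty$. We call $h$ the *moment resolution*.

### 4.2. Closed form

For real $y$, let $\Theta(y)=-\sum\operatorname{Im}(w^2)$, summed with multiplicity over the roots of $G(w)=y$ in the upper half-plane.

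**Proposition 4.1** (Evaluation of the resolution). *If $\Theta$ is non-decreasing, then $W=V$ and*
$$\Omega=\frac1\pi\int_{\mathbb R}\frac{w}{G(w)}\,dw.$$
*For $K=4$, the function $\Theta$ is non-decreasing exactly when $a_2^2\le\frac83a_3$, and then $h=\pi\epsilon\sqrt{4a_3-a_2^2}$.*

For comparison, the cubic $G$ is monotone exactly when $a_2^2\le3a_3$. The theorems below do not need the condition on $\Theta$.

## 5. Theoretical Analysis

We first locate the cutoff, and then derive the ranges of the quantiles and the coefficients. The results assume only the setting (1), except that Theorem 5.2(c) also needs $G'>0$. Appendix A lists the assumptions and gives the proofs.

**Theorem 5.1** (Frequency cutoff). *Let Assumption 1 hold, and write $\widehat\nu(t)=\int e^{itx}d\nu$.*

*(a) If $0<\tau<\Omega$, then for every $r$,*
$$\sup_{\nu\in\mathcal M}\ \sup_{|t|\le\tau/\epsilon}|\widehat\nu(t)-\widehat\mu(t)|=O(\epsilon^r).$$

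*(b) If $\tau>\Omega$, then $\{\widehat\nu(\tau/\epsilon):\nu\in\mathcal M\}$ converges to the closed unit disc.*

Thus the moments detect oscillations of period longer than $h$ and miss those of shorter period.

**Theorem 5.2** (Quantiles and coverage). *Let Assumption 1 hold. Fix distinct $p_1,\dots,p_n\in(0,1)$ and put $z_i=z_{p_i}$.*

*(a) The quantiles satisfy*
$$\Big\{\Big(\frac{Q_\nu(p_i)-g(z_i)}h\Big)_{i\le n}:\nu\in\mathcal M\Big\}\longrightarrow\Big[-\frac12,\frac12\Big]^n.$$

*(b) If $x_1<x_2$ converge to distinct finite limits, then*
$$\Big\{\frac{\nu([x_1,x_2])-\mu([x_1,x_2])}{h\,[\phi(x_1)+\phi(x_2)]}:\nu\in\mathcal M\Big\}\longrightarrow\Big[-\frac12,\frac12\Big].$$

*(c) If Assumption 2 also holds and all $p_i\ne\frac12$, then*
$$\Big\{\Big(\frac{Q_\nu(p_i)-g(z_i)}{z_ih^2}\Big)_{i\le n}:\nu\in\mathcal M^{\rm u}\Big\}\longrightarrow\Big[-\frac1{12},\frac1{24}\Big]^n.$$

By (b), the CF interval with miscoverage $\alpha$ and asymmetry ratio $\rho$ has worst-case conditional coverage error
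$$\tfrac h2\big[\phi(z_{\rho\alpha})+\phi(z_{1-\alpha+\rho\alpha})\big]+o(h).$$
No interval with the same limiting endpoints does better if it is computed from the moments alone.

Part (a) also applies to least squares on a fixed grid of at least $K$ levels. The fitted coefficients then range over a full-dimensional set of size $h\asymp\epsilon$. Since $\theta_j(\mu)=O(\epsilon^2)$ for $j\ge3$, the moments do not determine the signs of these fitted coefficients. Fitting over all levels averages out this effect, and the next theorem describes what remains.

**Theorem 5.3** (CF coefficients). *Under Assumption 1,*
$$\Big\{\Big(\frac{\theta_j(\nu)-\theta_j(\mu)}{h^2}\Big)_{j=1}^d:\nu\in\mathcal M\Big\}\longrightarrow\Big\{\Big(-\frac{\mathbb E[H_{j-1}(Z)\lambda(Z)]}{24\,(j-1)!}\Big)_{j=1}^d:\ 0\le\lambda\le1\Big\},$$
*where $\lambda$ ranges over measurable functions. Uniformly over $\mathcal M^{\rm u}$, the differences $\theta_j(\nu)-\theta_j(\mu)$ are $o(h^2)$.*

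The upper bounds use only $O(\epsilon^{-2})$ moments for each $\tau<\Omega$. Hence all three theorems remain true when only the first $m$ moments are matched, provided $m\epsilon^2\to\infty$.

## 6. The Four-Term Curve

Take $g=z+\epsilon^2H_3$, whose excess kurtosis is $\kappa\sim24\epsilon^2$. Proposition 4.1 gives $\Omega=1$ and $h\sim\pi\sqrt{\kappa/6}$.

### 6.1. Kurtosis read from the coefficients

The excess kurtosis read from the coefficients is $24\theta_3/\theta_1$. Both the positive and the negative part of $H_2(Z)$ have mean $2\phi(1)$. Theorem 5.3 therefore gives
$$\Big\{\frac{24\,\theta_3(\nu)}{\kappa\,\theta_1(\nu)}:\nu\in\mathcal M\Big\}\longrightarrow\Big[1-\frac{\pi^2\phi(1)}6,\ 1+\frac{\pi^2\phi(1)}6\Big]\approx[0.602,\,1.398].$$
This relative error persists however close the curve is to Gaussian.

### 6.2. Impact of significance level

Under unimodality, Theorem 5.2(c) shows that $24[Q_\nu(p)-z_p]/\kappa$ fills the set $z_p\big(z_p^2-3+[-\pi^2/3,\pi^2/6]\big)$. This set contains both signs when $1.17\le|z_p|\le2.50$.

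*Table 1.* Leading-order values from Theorem 5.2 for equal-tailed intervals. Corrections refer to the upper endpoint and are in units of $\kappa/24$.

| $\alpha$ | Coverage error over $\mathcal M$ | CF correction | True correction over $\mathcal M^{\rm u}$ |
|---|---|---|---|
| 10% | $\pm0.132\sqrt\kappa$ | $-0.48$ | $[-5.90,\ 2.22]$ |
| 5% | $\pm0.075\sqrt\kappa$ | $1.65$ | $[-4.80,\ 4.87]$ |
| 2.5% | $\pm0.042\sqrt\kappa$ | $4.54$ | $[-2.84,\ 8.22]$ |

## 7. Conclusion

The moments of a non-crossing CF curve fix its quantiles to order $h$ and its coefficients to order $h^2$, with the exact ranges given above. This does not conflict with the coverage theorem for CQACP, which estimates its coefficients from quantiles. It shows that those quantiles carry information that no list of moments can replace.

Our results concern population quantities as $\epsilon\to0$, and we give no rate for the convergence of the sets. A closed form for $\Omega$ when $\Theta$ is not monotone also remains open.

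## References

- Akhiezer, N. I. (1965). *The Classical Moment Problem*. Oliver & Boyd.
- Berg, C. (1988). The cube of a normal distribution is indeterminate. *Ann. Probab.* 16.
- Cornish, E. A. & Fisher, R. A. (1938). Moments and cumulants in the specification of distributions. *Rev. Inst. Int. Statist.* 5.
- Cristi, A., Russo, M. & Zhang, J. (2026). Moment ambiguity and the limits of robust stochastic optimization. arXiv:2609.31090.
- Hörmander, L. (1954). A new proof and a generalization of an inequality of Bohr. *Math. Scand.* 2.
- Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.
- Lin, G. D. (2017). Recent developments on the moment problem. arXiv:1703.01027.
- Lindsay, B. G. & Basak, P. (2000). Moments determine the tail of a distribution (but not much else). *Amer. Statist.* 54.
- Littmann, F. (2006). Entire majorants via Euler–Maclaurin summation. *Trans. Amer. Math. Soc.* 358.
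- Saff, E. B. & Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.
- Slud, E. V. (1993). The moment problem for polynomial forms in normal random variables. *Ann. Probab.* 21.
- Stoyanov, J. (2004). Stieltjes classes for moment-indeterminate probability distributions. *J. Appl. Probab.* 41A.
- Totik, V. (2000). Asymptotics for Christoffel functions with varying weights. *Adv. Appl. Math.* 25.
- Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12.
- Yu, C., Zhu, Z. & Zhu, K. (2026). Conditional quantile adjusted conformal prediction for time series. *ICML*, PMLR 306.
- Zhang, N. & Zhu, K. (2023). Quantiled conditional variance, skewness, and kurtosis by Cornish–Fisher expansion. arXiv:2302.06799.

# A. Proof

Write $N=\epsilon^{-2}$, $\beta=2/d\le2/3$ and $h_\tau=2\pi\epsilon/\tau$. The symbol $O(\epsilon^\infty)$ means $O(\epsilon^r)$ for every $r$. Upper bounds are uniform in $\nu$. For $\nu\in\mathcal M$, put
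$$\Delta=F_\nu-F_\mu,\qquad I(x)=\int_{-\infty}^x\Delta,\qquad\delta(z)=Q_\nu(\Phi(z))-g(z).$$
The Poisson integral is $\mathcal P[v](\zeta)=\frac{|\operatorname{Im}\zeta|}\pi\int v(y)|y-\zeta|^{-2}dy$, with $\mathcal P[v]=v$ on $\mathbb R$.

## A.1. Assumptions

**Assumption 1** (Non-crossing CF scaling). The polynomial $g$ has the form (1) and is non-decreasing on $\mathbb R$.

Then $G_\epsilon(w):=\epsilon g(w/\epsilon)$ converges to $G$ coefficientwise, so $G$ is increasing. The function $V$ is continuous and positive off $0$. It is asymptotic to $y^2/2$ at $0$ and comparable to $|y|^\beta$ at infinity, where $V'=O(|y|^{\beta-1})$. Its modulus of continuity therefore satisfies $\omega(0+)=0$ and $\omega(s)\le C(1+s^\beta)$.

For small $c$ we have $c\log|y+i|\le W\le V$, so $0<\Omega<\infty$. If $u\in\mathcal U$, then $u(\cdot+s)-\omega(|s|)\in\mathcal U$. Hence $W$ is continuous.

Let $V_\epsilon=\frac12(G_\epsilon^{-1})^2$. The inverses converge locally uniformly, and the leading coefficient has a positive limit. Therefore
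$$\sup_y\frac{|V_\epsilon(y)-V(y)|}{1+V(y)}\to0.\tag{3}$$
The density of $\mu$, given by $f(g(z))=\phi(z)/g'(z)$, has three properties.

- **(D1)** For each $\eta>0$ and all small $\epsilon$, $f(x)\ge\exp\{-N[(1+\eta)V(\epsilon x)+\eta]\}$ on $\mathbb R$.
- **(D2)** For some $c,r_0>0$, $f(x)\ge ce^{-3x^2/4}$ when $|x|\le r_0/\epsilon$.
- **(D3)** $f\to\phi$ locally uniformly.

For (D1), put $x=g(z)$ and use (3), $z^2/2=NV_\epsilon(\epsilon x)$ and $g'(z)\le C(1+|\epsilon x|)$. For (D2), use $g(0)\to0$ and choose $r_0$ so that $|g'-1|\le0.1$ on $|z|\le2r_0/\epsilon$. Property (D3) is immediate.

**Assumption 2** (Strict monotonicity). $G'>0$ on $\mathbb R$.

This makes $\mu$ unimodal for small $\epsilon$. Indeed $f'(g(z))=-\phi(z)\ell(z)/g'(z)^2$, where $\ell=z+g''/g'$ satisfies $\ell(0)=O(\epsilon)$ and $\ell'=1+O(\epsilon^2)$ uniformly. So $\ell$ has a single zero $z_*=O(\epsilon)$, and the mode is $m=g(z_*)\to0$.

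Define $f_2(x)=-f'(x)/(x-m)$. At $x=g(z)$,
$$\frac{f_2}f=\frac{\ell(z)}{g'(z)\,[g(z)-g(z_*)]}.$$
This ratio lies between $c(1+|\epsilon x|)^{-2}$ and $C$, and tends to $1$ locally uniformly. Hence $f_2$ also satisfies (D1)–(D3).

## A.2. Proof of Proposition 4.1

*Step 1: $V$ is a logarithmic potential.* For $\operatorname{Im}\zeta>0$, the equation $G(w)=\zeta$ has no real root. Since $d\ge3$, the sum of the squares of its roots is a real constant $2c_0$. The function
$$\Psi_0(\zeta)=c_0-\sum_{\operatorname{Im}w<0}w^2$$
is holomorphic, continuous up to $\mathbb R$, and $O(1+|\zeta|^\beta)$.

When $\zeta$ leaves the real axis upwards, a simple real root moves upwards too. The other roots come in conjugate pairs for real $\zeta$. Hence $\Psi_0=V-i\Theta$ on $\mathbb R$.

By the Cauchy–Riemann equations, the even extension of $\operatorname{Re}\Psi_0$ across $\mathbb R$ has distributional Laplacian $2\,d\Theta$. Puiseux expansions give $\Theta'\in L^q_{\rm loc}$ for some $q>1$, and $\Theta'(t)=O(|t|^{\beta-1})$ at infinity. The potential $\frac1\pi\int\log|1-\zeta/t|\,d\Theta(t)$ has the same Laplacian and sublinear growth, and both functions vanish at $0$. Liouville's theorem gives
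$$V(y)=\frac1\pi\int\log|1-y/t|\,d\Theta(t).$$

*Step 2: approximation by polynomials.* Let $u_\eta$ be this integral with $d\Theta$ multiplied by $\chi_\eta(t)=(1-\eta\log^+|t|)_+$. Then
$$|u_\eta(y)-\chi_\eta(y)V(y)|\le\frac\eta\pi\int\big|\log|1-y/t|\big|\,\big|\log^+|t|-\log^+|y|\big|\,d\Theta(t)\le C\eta(1+|y|^\beta).$$
Here bounded $t$ contribute $O(\log^2(2+|y|))$, and for large $t$ we substitute $t=ys$. Thus $u_\eta\to V$ pointwise as $\eta\downarrow0$, and $u_\eta\le(1+C\eta)V+C\eta$.

The positive measure $\chi_\eta d\Theta$ has compact support and an $L^q$ density. By Hölder's inequality, $u_\eta(\cdot+ib)\to u_\eta$ uniformly on $\mathbb R$ as $b\downarrow0$. For fixed $b$, the functions $t\mapsto\log|y+ib-t|$ are uniformly Lipschitz. Replacing the measure by many equal atoms therefore approximates $u_\eta$ uniformly by functions $c\log|R|$.

It follows that $W\ge(u_\eta-C\eta)/(1+C\eta)$, so $W=V$. Substituting $y=G(w)$ in (2) and integrating by parts gives the formula for $\Omega$.

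*Step 3: the cubic.* Put $s=a_3G^{-1}(y)$. Solving for the other two roots gives
$$\Theta=\frac{(a_2+s)\sqrt{4a_3-a_2^2+2a_2s+3s^2}}{2a_3^2}.$$
Its derivative in $s$ has the sign of $4a_3+6a_2s+6s^2$. This is nonnegative for all $s$ exactly when $3a_2^2\le8a_3$. Finally, $\int(1+a_2w+a_3w^2)^{-1}dw=2\pi/\sqrt{4a_3-a_2^2}$. $\square$

## A.3. Proof of Theorem 5.1

**Lemma A.1** (Polynomial growth). *Let $\tilde f$ satisfy (D1), and fix $\eta>0$. For all small $\epsilon$, every polynomial $S$ satisfies*
$$|S(x)|\le\exp\{N[(1+\eta)W(\epsilon x)+3\eta]\}\int|S|\tilde f,\qquad x\in\mathbb R.$$

*Proof.* Normalize the integral to be $1$. Put $\tilde S(y)=S(y/\epsilon)$ and $V_1=(1+\eta)V+\eta$, so that $\int|\tilde S|e^{-NV_1}dy\le1$. The Poisson inequality for $\log|\tilde S|$ and Jensen's inequality give
$$\log|\tilde S(\zeta)|\le N\mathcal P[V_1](\zeta)-\log(\pi|\operatorname{Im}\zeta|).$$
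By the bounds on $\omega$, there is $b>0$ such that $\mathcal P[V_1](\zeta)\le V_1(y)+\eta$ whenever $y$ is real and $|\zeta-y|=b$. Averaging over this circle gives $N^{-1}\log|\tilde S|\le(1+\eta)V+3\eta$ on $\mathbb R$ for small $\epsilon$. Hence $(N^{-1}\log|\tilde S|-3\eta)/(1+\eta)$ belongs to $\mathcal U$ and is at most $W$. $\square$

For $J\ge2$, positivity of the Fejér kernel gives
$$T(\xi):=2\Big(1-\frac1J\Big)\sum_{j=1}^{J-1}\Big(1-\frac jJ\Big)\cos2\pi j\xi\ \ge\ -1+\frac1J.$$
Let $T_0=T$, and let $T_k$ be its $k$-th periodic primitive with mean zero. As $J\to\infty$, boundedly on $(0,1)$,
$$T_1(\xi)\to\tfrac12-\xi,\qquad T_2(\xi)\to-\tfrac12\big(\xi^2-\xi+\tfrac16\big).\tag{4}$$
So the ranges of $T_1$ and $T_2$ eventually contain any given points of $(-\frac12,\frac12)$ and $(-\frac1{12},\frac1{24})$, respectively.

**Lemma A.2** (Oscillations with zero moments). *Let $\tilde f=f$, or let $\tilde f=f_2$ under Assumption 2. Fix $\tau>\Omega$, $J$, phases $\xi_i$, and finitely many continuous $\chi_i:\mathbb R\to[0,1]$ with disjoint compact supports. Put $\Pi_k(x)=\sum_i\chi_i(x)T_k(x/h_\tau+\xi_i)$.*

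*For small $\epsilon$ there is a signed measure $\sigma$ with all moments zero, including total mass, such that $\tilde f\,dx+\sigma\ge0$ and $\|\sigma-\phi\Pi_0\,dx\|_{\rm TV}\to0$. Moreover, locally uniformly in $x$ and for $l=0,1$,*
$$\sigma((-\infty,x])=h_\tau\phi(x)\Pi_1(x)+o(\epsilon),\qquad\int(y-x)_+\,y^l\,d\sigma(y)=h_\tau^2x^l\phi(x)\Pi_2(x)+o(\epsilon^2).\tag{5}$$

*Proof. Step 1: an outer function.* Choose a smooth $v$ and $0<r_1\le r_0$ such that

- $v=y^2$ on $[-r_1,r_1]$, and $v=|y|^{3/4}$ for large $|y|$;
- $v>W$ off $0$, and $\frac1\pi\int v(y)y^{-2}dy=\tau$.

This is possible because $W$ is continuous, $W\le V$, and small neighborhoods of $0$ and $\infty$ contribute little to the integral. One first makes the integral smaller than $\tau$ and then adds a bump.

In the upper half-plane, define
$$\Psi(\zeta)=\frac1{\pi i}\int v(y)\Big(\frac1{y-\zeta}-\frac1y\Big)dy,\qquad\Xi(x)=e^{-N\Psi(\epsilon x)}.$$
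The function $\Psi$ extends continuously to $\mathbb R$, and $\operatorname{Re}\Psi=\mathcal P[v]$. By reflection, $\Psi-\zeta^2$ is analytic near $0$ with imaginary Taylor coefficients. Also $\Psi(0)=0$ and $\Psi'(0)=-i\tau$. So for some real $\gamma$, uniformly on bounded sets,
$$\Xi(x)=\exp\{i\tau x/\epsilon-(1+i\gamma)x^2+O(\epsilon)\}.\tag{6}$$

Since $v\ge|y|^{3/4}-C$, homogeneity gives $\mathcal P[v](\zeta)\ge c|\zeta|^{3/4}-C$. By Cauchy's theorem,
$$\int_{\mathbb R}A\,\Xi^j=0\quad\text{for every polynomial $A$ and every }j\ge1.\tag{7}$$
We also have $\mathcal P[v](\xi+ib)\ge c\min(b,b^{3/4})$ for $|\xi|\le1$. Hence $|\Xi(x+i\epsilon b)|\le e^{-c\min(b,b^{3/4})}$ for bounded real $x$. Rotate $[x,\infty)$ onto the ray $x+i\epsilon b$, and use (6) and dominated convergence. For $k=1,2$, locally uniformly in $x$,
$$\int_x^\infty(y-x)^{k-1}A(y)\Xi(y)^jdy=\Big(\frac{i\epsilon}{j\tau}\Big)^k\big[A(x)\Xi(x)^j+o(1)\big].\tag{8}$$

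*Step 2: the center.* Write $\Pi_0(x)=\operatorname{Re}\sum_{j=1}^{J-1}t_j(x)e^{ij\tau x/\epsilon}$, where $t_j\in C_c(\mathbb R)$ does not depend on $\epsilon$. Polynomials times $e^{-x^2/8}$ are dense in $C_0(\mathbb R)$. Given $\eta>0$, choose polynomials $A_j$ with
$$\big|A_j(x)-\phi(x)t_j(x)e^{j(1+i\gamma)x^2}\big|\le\eta e^{x^2/8},$$
and set $s=\operatorname{Re}\sum_jA_j\Xi^j$. All moments of $s$ vanish by (7).

For $|x|\le r_1/\epsilon$ we have $|\Xi|=e^{-x^2}$, so
$$\big|A_j\Xi^j-\phi\,t_je^{ij\tau x/\epsilon}\big|\le(\eta+o(1))e^{-7x^2/8}.\tag{9}$$
By (D2), (D3) and the lower bound on $T$, we get $s\ge-(1-\frac1{2J})\tilde f$ on this interval when $\eta$ and then $\epsilon$ are small.

*Step 3: the tails.* Choose $\eta'>0$ with $(1-\eta')v\ge(1+\eta')W+3\eta'$ on $|y|\ge r_1$. We have $|s(x)|\le C(1+|x|)^Ce^{-Nv(\epsilon x)}$. Lemma A.1 therefore gives $c>0$ such that, for small $\epsilon$ and every polynomial $S$,
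$$\int_{|x|>r_1/\epsilon}|Ss|\le e^{-cN}\int|S|\tilde f.\tag{10}$$
So the functional $S\mapsto e^{-cN}\int S\tilde f+\int_{|x|>r_1/\epsilon}Ss$ is nonnegative on nonnegative polynomials. By Hamburger's theorem, it is integration against a positive measure $\sigma'$. Put
$$\sigma=s\,\mathbf 1_{|x|\le r_1/\epsilon}\,dx-e^{-cN}\tilde f\,dx+\sigma'.$$
Then $\sigma$ has the same zero moments as $s$, and $\tilde f\,dx+\sigma\ge0$. By (10), $\int(1+x^2)\,d|\sigma-s\,dx|=O(e^{-cN})$.

Now (8) and (9) give the remaining claims, with additional errors $O(\eta)$, $O(\eta\epsilon)$ and $O(\eta\epsilon^2)$. Let $\eta\downarrow0$ sufficiently slowly as $\epsilon\downarrow0$. $\square$

*Proof of Theorem 5.1.* (a) Fix $\tau<\tau'<\Omega$. By the Lindelöf property, $W$ is the supremum of countably many members of $\mathcal U$. Apply monotone convergence, include $c\log|y+i|$, and shrink the constants slightly. This gives a finite maximum $u=\max(0,c_1\log|R_1|,\dots,c_L\log|R_L|)$ and $\eta>0$ with
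$$u\le(1-\eta)V,\qquad u>0\text{ off }0,\qquad\frac1\pi\int\frac{u(y)}{y^2}dy>\tau'.$$
On $\mathbb R$, the polynomial $S=1+\sum_j|R_j|^{2\lceil Nc_j/2\rceil}$ satisfies $e^{Nu}\le S\le Ce^{(N+C)u}$. By (3),
$$\mathbb E\,S(\epsilon g(Z))\le e^{o(N)}\,\mathbb E\,e^{(1-\eta/2)Z^2/2}=e^{o(N)}.$$
Factor $S=|P|^2$ on $\mathbb R$, with all zeros of $P$ in the lower half-plane. In the upper half-plane, $\log|P|^2=\mathcal P[\log S]\ge N\mathcal P[u]$.

Let $\sigma$ be the image of $\nu-\mu$ under $x\mapsto\epsilon x$, and put $\mathcal C(\zeta)=\int(\zeta-y)^{-1}d\sigma(y)$. Since $\sigma$ annihilates polynomials,
$$P(\zeta)^2\,\mathcal C(\zeta)=\int\frac{P(y)^2}{\zeta-y}\,d\sigma(y).$$
The polynomial $S(\epsilon x)$ has the same integral under $\nu$ and $\mu$. Using conjugation for the lower half-plane, we obtain
$$|\mathcal C(\zeta)|\le|\operatorname{Im}\zeta|^{-1}e^{-N\mathcal P[u](\zeta)+o(N)}.\tag{11}$$

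By Fatou's lemma, $\mathcal P[u]\ge\tau'|\operatorname{Im}\zeta|$ on some small circle $|\zeta|=b$. The function $\mathcal P[u]$ is also continuous and positive on this circle. Hence $\mathcal P[u]-\tau|\operatorname{Im}\zeta|\ge c>0$ there.

For an integer $r\ge1$, we have $|1-(\zeta/b)^{2r}|\le2r|\operatorname{Im}\zeta|/b$ on the circle. Fubini's theorem and Cauchy's formula then give
$$\int_{|y|<b}e^{ity/\epsilon}\big[1-(y/b)^{2r}\big]d\sigma(y)=\frac1{2\pi i}\oint_{|\zeta|=b}e^{it\zeta/\epsilon}\big[1-(\zeta/b)^{2r}\big]\mathcal C(\zeta)\,d\zeta.$$
For $|t|\le\tau/\epsilon$, the right side is at most $e^{-cN+o(N)}$ in modulus, by (11). The left side differs from $\widehat\nu(t)-\widehat\mu(t)$ by at most $\int(y/b)^{2r}d|\sigma|=O(\epsilon^{2r})$.

(b) Take $\nu=\mu+\sigma$ from Lemma A.2, with one cutoff $\chi$ and one phase $\xi$. Since $f\to\phi$ in $L^1$, the Riemann–Lebesgue lemma gives
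$$\widehat\nu(\tau/\epsilon)\to(1-1/J)^2e^{-2\pi i\xi}\int\phi\chi.$$
These limits are dense in the unit disc. $\square$

## A.4. Proof of Theorem 5.2

We use the following known functions; see Vaaler (1985) for $k=1$ and Littmann (2006) for $k=2$. There are real entire functions $M_k^\pm$ of exponential type at most $2\pi$ with $M_k^-\le y_+^{k-1}\le M_k^+$ on $\mathbb R$ and $\int|M_k^\pm-y_+^{k-1}|\,dy=c_k^\pm$, where
$$c_1^\pm=\tfrac12,\qquad c_2^+=\tfrac1{24},\qquad c_2^-=\tfrac1{12}.$$
Here $y_+^0=\mathbf 1_{y\ge0}$.

**Lemma A.3** (One-sided bound). *Let $0<\tau<\Omega$, $k\in\{1,2\}$, $u\in\{\Delta,-\Delta,I\}$ and $A\ge0$. Suppose $u^{(k)}\ge-A$ as a distribution on $(x-2\sqrt\epsilon,x+2\sqrt\epsilon)$. Then, uniformly in $x$ and $A$,*
$$-c_k^-Ah_\tau^k-O(\epsilon^\infty)\le u(x)\le c_k^+Ah_\tau^k+O(\epsilon^\infty).$$

*Proof.* Fix $\tau<\tau'<\Omega$. Moment matching gives $\|u\|_1=O(1)$ and $|\widehat\nu(t)-\widehat\mu(t)|\le Ct^4$. Together with Theorem 5.1(a), this gives $\widehat u=O(\epsilon^\infty)$ on the band $|t|\le\tau'/\epsilon$.

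Take a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ near $0$. Put
$$D(y)=\big[h_\tau^{k-1}M_k^\pm(y/h_\tau)-y_+^{k-1}\big]\chi(y/\sqrt\epsilon),\qquad \varphi=(y_+^{k-1}+D)^{(k)}.$$
Then $\varphi*u=u+D*u^{(k)}$. On the band, $|\widehat\varphi|\le1+c_k^\pm|th_\tau|^k=O(1)$.

The function $\varphi$ is the $k$-th derivative of
$$y_+^{k-1}\big[1-\chi(y/\sqrt\epsilon)\big]+h_\tau^{k-1}M_k^\pm(y/h_\tau)\,\chi(y/\sqrt\epsilon).$$
The $k$-th derivative of the first term is a fixed test function rescaled by $\sqrt\epsilon$. In the second term, $M_k^\pm(y/h_\tau)$ is tempered with spectrum in $|t|\le\tau/\epsilon$, by the Paley–Wiener–Schwartz theorem. Multiplying by the cutoff convolves its transform with a Schwartz function of width $\epsilon^{-1/2}$. Hence $\int_{|t|>\tau'/\epsilon}|\widehat\varphi|=O(\epsilon^\infty)$.

Fourier inversion now gives $u+D*u^{(k)}=O(\epsilon^\infty)$ uniformly. Since $\pm D\ge0$ and $\int|D|\le c_k^\pm h_\tau^k$, both bounds hold almost everywhere near $x$. They hold at $x$ by right-continuity. $\square$

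We have $\Delta'=I''=\nu-\mu\ge-f$. Letting $\tau\uparrow\Omega$ gives, locally uniformly,
$$|\Delta|\le\tfrac12h\phi+o(h),\qquad-\tfrac1{12}h^2\phi-o(h^2)\le I\le\tfrac1{24}h^2\phi+o(h^2).\tag{12}$$

**Lemma A.4** (Quantile displacement). *We have $|\delta|\le(\frac12+o(1))h$ locally uniformly, and $\mathbb E\,\delta(Z)^q=O(\epsilon^q)$ for every even $q\ge2$.*

*Proof.* Let $L=2\sqrt{q\log(1/\epsilon)}$ and $|z|\le L$. Then $\phi(z)\ge c\epsilon^{2q}$, and $f=(1+o(1))\phi(z)$ within distance $3\sqrt\epsilon$ of $g(z)$. For fixed $s>\frac12$ and small $\epsilon$, Lemma A.3 gives
$$F_\nu(g(z)-sh)<\Phi(z)<F_\nu(g(z)+sh).$$
So $|\delta(z)|\le sh$ for $|z|\le L$. Moment matching gives $\mathbb E\,\delta(Z)^{2q}=O(1)$, and $\mathbb P(|Z|>L)\le2\epsilon^{2q}$. The Cauchy–Schwarz inequality handles the event $|Z|>L$. $\square$

*Proof of Theorem 5.2.* It suffices to show that the sets lie asymptotically inside their limits, and that every interior point is approached along some subsequence of any sequence $\epsilon\downarrow0$.

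(a) Lemma A.4 gives the inclusion. Given $c_i\in(-\frac12,\frac12)$, put $x_i=g(z_i)+c_ih$. By (4), we can choose $\tau>\Omega$ and $J$ so that each $-c_i\tau/\Omega$ lies in the range of $T_1$. Pass to a subsequence along which each $x_i/h_\tau$ converges modulo $1$. Choose $\xi_i$ with $T_1(x_i/h_\tau+\xi_i)\to-c_i\tau/\Omega$, and take $\chi_i=1$ near $z_i$.

Let $\nu=\mu+\sigma$ come from Lemma A.2. By (5), $F_\nu(x_i)=p_i+o(h)$. Since $1+T\ge1/J$, (5) also shows that for each fixed $s>0$,
$$\pm\big[F_\nu(x_i\pm sh)-p_i\big]\ge sh\phi(z_i)/J-o(h).$$
Hence $Q_\nu(p_i)=x_i+o(h)$.

(b) The inclusion follows from (12). Attainment follows from (5), with the phases at $x_1$ and $x_2$ chosen as in (a). Both estimates are locally uniform, so they also hold for left limits.

(c) By (12), $F_\nu\to\Phi$ uniformly. The modes of $\nu\in\mathcal M^{\rm u}$ must then tend to $0$, since convexity and concavity pass to the limit.

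Near $z>0$, concavity of $F_\nu$ gives $(-\Delta)''\ge f'=-z\phi(z)+o(1)$. Near $z<0$, convexity gives $\Delta''\ge-|z|\phi(z)+o(1)$. In both cases Lemma A.3 shows that, for $x\to z$,
$$-\tfrac1{12}-o(1)\le-\frac{\Delta(x)}{z\phi(z)h^2}\le\tfrac1{24}+o(1).$$
The function $F_\nu$ is continuous near $z$, so $F_\nu(g(z)+\delta(z))=\Phi(z)$. Therefore
$$\delta(z)=-\Delta\big(g(z)+\delta(z)\big)/\phi(z)+o(h^2),\tag{13}$$
which proves the inclusion.

For attainment we use Khintchine's representation. Let $U$ be uniform on $(0,1)$ and independent of $Y$. Then $m+U(Y-m)$ is unimodal, and its moments depend only on those of $Y$. Its law is $\mu$ when $Y$ has density $(y-m)^2f_2(y)$.

Apply Lemma A.2 to $f_2$, and give $Y$ the law $(y-m)^2(f_2\,dy+\sigma)$. The resulting law $\nu$ lies in $\mathcal M^{\rm u}$. For $x>m$ we have $1-F_\nu(x)=\mathbb E[(Y-x)_+/(Y-m)]$, so (5) gives
$$-\Delta(x)=\int(y-x)_+(y-m)\,d\sigma(y)=h_\tau^2x\phi(x)\Pi_2(x)+o(h^2).$$
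The same formula holds for $x<m$, because $\sigma$ annihilates quadratics. By (13),
$$\delta(z_i)=z_ih_\tau^2\,T_2\big(g(z_i)/h_\tau+\xi_i\big)+o(h^2).$$
Choose $\tau$, $J$ and the phases as in (a), using (4). $\square$

## A.5. Proof of Theorem 5.3

**Lemma A.5** (Second-order identity). *For $j\ge1$,*
$$\theta_j(\nu)-\theta_j(\mu)=-\frac{\mathbb E[H_{j-1}(Z)\delta(Z)^2]}{2\,(j-1)!}+O(\epsilon^3).$$

*Proof.* Write $g$ and $\delta$ for $g(Z)$ and $\delta(Z)$. For any polynomial $\Gamma$, moment matching gives $\mathbb E\,\Gamma(g+\delta)=\mathbb E\,\Gamma(g)$. By Taylor's formula and Lemma A.4,
$$\mathbb E[\Gamma'(g)\delta]=-\tfrac12\mathbb E[\Gamma''(g)\delta^2]+O(\epsilon^3).$$
The difference $\Gamma'(g)-\Gamma'(Z)$ is a polynomial in $Z$ of bounded degree with coefficients $O(\epsilon)$, and the same holds for $\Gamma''$. It follows that $\mathbb E[B(Z)\delta]=O(\epsilon^2)$ for every fixed polynomial $B$.

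This in turn shows that replacing $g$ by $Z$ in the display costs only $O(\epsilon^3)$. Take $\Gamma'=H_j$, so that $\Gamma''=jH_{j-1}$. $\square$

**Lemma A.6** (Mean square displacement). *For $0\le w\in C_c^\infty(\mathbb R)$,*
$$\mathbb E[w(Z)\delta(Z)^2]=\int\frac{w\Delta^2}\phi\,dx+o(h^2)\ \le\ \frac{h^2}{12}\,\mathbb E\,w(Z)+o(h^2).$$

*Proof.* Let $\mathcal R$ be the region of the $(x,p)$-plane between the graphs of $F_\mu$ and $F_\nu$. Taking horizontal and vertical sections, the first expectation and the integral equal, respectively,
$$2\iint_{\mathcal R}w(z_p)\,|x-Q_\mu(p)|\,dx\,dp\qquad\text{and}\qquad2\iint_{\mathcal R}w(x)\frac{|p-F_\mu(x)|}{\phi(x)}\,dx\,dp.$$
By (12), Lemma A.4 and (D3), the relevant part of $\mathcal R$ has area $O(h)$, and the integrands differ there by $o(h)$. This proves the equality.

Put $\tilde w=w/\phi$. Integration by parts gives
$$\int\tilde w\Delta^2dx=-\int I\tilde w\,d\nu+\int I\tilde wf\,dx-\int I\tilde w'\Delta\,dx.$$
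By (12), the first term is at most $\frac{h^2}{12}\int w\,d\nu+o(h^2)$, and $\int w\,d\nu\to\mathbb E\,w(Z)$. The second term is $\int Iw\,dx+o(h^2)$. Here $\int Iw\,dx=O(\epsilon^\infty)$, by Parseval's identity and the bounds on $\widehat I$ in the proof of Lemma A.3. The third term is $O(h^3)$. $\square$

*Proof of Theorem 5.3.* By Lemma A.4, the functions $12\delta^2/h^2$ are bounded in $L^2(\phi\,dx)$. By Lemma A.6, every weak limit $\lambda$ satisfies $0\le\lambda\le1$. Lemma A.5 then places every limit point in the stated compact set.

Conversely, apply Lemma A.2 to $f$ with one cutoff $\chi$. By (5) and the equality in Lemma A.6, the weak limit is
$$\lambda=12\,(\Omega/\tau)^2\Big(\int_0^1T_1^2\Big)\chi^2.$$
By (4), the constant factor tends to $1$ as $J\to\infty$ and $\tau\downarrow\Omega$. The functions $\chi^2$ are dense in $\{0\le\lambda\le1\}\subset L^2(\phi\,dx)$. Hence every point of the stated set is approached.

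Finally, for $\nu\in\mathcal M^{\rm u}$, the argument leading to (13) does not use Assumption 2, and it gives $\delta(z)/h\to0$ for each $z\ne0$. So $\lambda=0$, and Lemma A.5 gives the last claim. $\square$
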